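\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calF}{\mathcal F}
\newcommand{\calX}{\mathcal X}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bkl}{\operatorname{kl}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\dd}{\mathrm d}
\newcommand{\EGs}{E^{\rm G}_{\rm simple}}
\newcommand{\EGc}{E^{\rm G}_{\rm comp}}
\newcommand{\ESs}{E^{\rm S}_{\rm simple}}
\newcommand{\ESc}{E^{\rm S}_{\rm comp}}

\title{Exchange Rates between Error Targets in Minimax Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

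\begin{document}
\maketitle

\begin{abstract}
The critical radius of a testing problem depends on the level and on the type II error, and this dependence is usually worked out one problem at a time. We ask how much the radius can grow, over all problems, when one pair of error targets is replaced by another. In the Gaussian sequence model with a simple null and an arbitrary alternative, we determine this exchange rate to first order as either initial target tends to zero, and exactly when the level is not relaxed. One-sparse detection is asymptotically extremal for every change of targets. In particular, swapping the two targets changes the radius by a factor of at most $\sqrt2$, and this constant is optimal. For independent observations on an arbitrary space, we determine the exchange rate up to universal constants. There a rare-event counting problem is extremal, and a swap can be arbitrarily expensive, but in one direction only. We also determine the rates for composite nulls in both models.
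\end{abstract}

\section{Introduction}

\subsection{Changing the error targets}

Let $\rho_*(\alpha,\beta)$ be the smallest separation at which some test has level $\alpha$ and worst-case type II error at most $\beta$. \citet{Kim} determines this radius, up to constants, for dense and Sobolev alternatives in Gaussian noise and for discrete and H\"older uniformity testing. In all four problems the targets enter only through the symmetric quantity $J_{\alpha,\beta}\asymp\log(1/\alpha)+\log(1/\beta)$, and that paper leaves open how asymmetric other problems can be. This suggests a question about all problems at once. If we know only the number $\rho_*(\alpha,\beta)$, what can we say about $\rho_*(\alpha',\beta')$? We call the best constant $E$ in
\[
 \rho_*(\alpha',\beta')\le E\,\rho_*(\alpha,\beta)
\]
the \emph{exchange rate} from $(\alpha,\beta)$ to $(\alpha',\beta')$.

Two answers are familiar. For one Gaussian mean against another, the radius is proportional to $z_\alpha+z_\beta$, where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. This is the textbook rule for sample-size calculations. For general hypotheses, repetition and majority voting multiply the sample size by a factor of order
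\[
 \max\left\{1,\frac{\log\alpha'}{\log\alpha},\frac{\log\beta'}{\log\beta}\right\}.
\]
The first rule lets either error pay for the other at no cost, while the second allows no such trade. Neither is the exchange rate of the Gaussian model.

Sharper results concern particular problems. \citet{DGPP} treat identity testing with a common error probability. \citet{PJL} find the sample complexity of testing two simple hypotheses with unequal errors. Most recently, \citet{Zhang} finds the sample complexity of identity testing in total variation for every discrete null and unequal errors, and exhibits asymmetries between the two. These results hold up to constant factors and rely on an explicit description of the alternative. We allow arbitrary alternatives, for which no formula for the radius need be available, and in the Gaussian model we obtain the leading constant. We know of no earlier determination of these exchange rates.

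\subsection{A smoothing reduction between targets}

Our upper bounds convert any test for the old targets into a test for the new ones. Data with a stronger signal can be degraded, by adding noise, into data on which the old test applies. We average the old test over this noise and threshold the result. The threshold decides how the gain in signal is divided between the two errors. The main point is that, with a suitable form of averaging, this reduction is optimal in the worst case.

Smoothing a test is a known device for proving converses in information theory. The closest work is \citet{LvHV}, which uses the reverse hypercontractivity of \citet{MOS}. The Lipschitz property of Gaussian smoothing used below goes back to \citet{BL} and underlies randomized smoothing \citep{CRK}. For simple Gaussian nulls we also use the rearrangement of convex functions given by the inequality of \citet{Ehrhard}, as do \citet{GMRS} and \citet{PV}.

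\section{Exchange rates and the smoothing of tests}

A problem consists of a null class and an alternative class for each $\rho>0$. The pair $(\alpha,\beta)$ is \emph{attainable} at $\rho$ if some randomized test $\phi$ has $P\phi\le\alpha$ throughout the null class and $P(1-\phi)\le\beta$ throughout the alternative class. The critical radius $\rho_*(\alpha,\beta)$ is the infimum of such $\rho$. We require only that $\rho$ acts as a scale, in the following sense.

In a \emph{Gaussian problem} we observe $Y_j=\theta_j+n^{-1/2}Z_j$ with independent standard normal $Z_j$. The two classes are sets $\Theta_0(\rho),\Theta_1(\rho)\subseteq\ell_2$ such that
\[
 \theta\in\Theta_i(\kappa\rho)\ \Longrightarrow\ \theta/\kappa\in\Theta_i(\rho),
 \qquad \kappa\ge1,\ i=0,1.
\]
The null is simple if $\Theta_0(\rho)=\{0\}$. After rescaling we take $n=1$, and we write $P_\theta$ for the law of $Y$. One may take $\Theta_i(\rho)=\rho\Theta_i$ for any two sets, and then $\rho_*^2$ is the sample complexity of testing $\Theta_0$ against $\Theta_1$.

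In a \emph{sampling problem} we observe a sample with law $P_F=F^{\otimes n}$, where $F$ is a distribution on a measurable space $\calX$. There is a reference distribution $F_0$, and we write $P_0=P_{F_0}$ and $F^{(r)}=rF+(1-r)F_0$. The two classes satisfy
\[
 F\in\calF_i(\kappa\rho)\ \Longrightarrow\ F^{(1/\kappa)}\in\calF_i(\rho),
 \qquad \kappa\ge1,\ i=0,1.
\]
The null is simple if $\calF_0(\rho)=\{F_0\}$.

These conditions hold whenever a simple null is tested against a convex class containing it, with a norm ball of radius $\rho$ removed. In particular they hold in all the examples of \citet{Kim}. For given targets $(\alpha,\beta)$ and $(\alpha',\beta')$, let $\EGs$ be the exchange rate over Gaussian problems with a simple null, and $\EGc$ the rate over all Gaussian problems. Define $\ESs$ and $\ESc$ likewise over sampling problems, with $n$ and $\calX$ arbitrary.

We now give the smoothing step for each model. Write $\bPhi=1-\Phi$, and let $\gamma$ be the law of a standard normal vector $Z$ in $\R^d$. In scalar expressions, $Z_1$ and $Z_2$ are independent standard normal variables.

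\begin{proposition}[Gaussian smoothing]\label{prop:gauss}
Let $\phi:\R^d\to[0,1]$ be a test that is not almost everywhere constant. Let $\kappa>1$ and $s=\sqrt{\kappa^2-1}$, and define
\[
 u(w)=\Phi^{-1}\Bigl\{1-\mE\phi\Bigl(\frac{w+sZ}{\kappa}\Bigr)\Bigr\},
 \qquad
 W(c,v)=\mP(Z_1\le c,\ sZ_1+Z_2\le sc-v).
\]
Then, for all $\theta\in\R^d$ and $c,v\in\R$,
\begin{align}
 P_\theta(1-\phi)\le W(c,v)&\ \Longrightarrow\ P_{\kappa\theta}(u\ge c)\le\bPhi(v),\label{eq:alt}\\
 P_\theta\phi\le W(-c,v)&\ \Longrightarrow\ P_{\kappa\theta}(u\le c)\le\bPhi(v).\label{eq:null}
\end{align}
\end{proposition}

\begin{proof}
The Neyman--Pearson lemma for $N(w,s^2I)$ and $N(w',s^2I)$ gives $|u(w)-u(w')|\le\|w-w'\|_2/s$. Hence, for $z\le c$, the set $\{u\ge z\}$ contains the $s(c-z)$-neighbourhood of $\{u\ge c\}$. The Gaussian isoperimetric inequality \citep{Borell} states that the $t$-neighbourhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+t)$. So if $P_{\kappa\theta}(u\ge c)>\bPhi(v)$, then $P_{\kappa\theta}(u\ge z)>\Phi(s(c-z)-v)$ for all $z\le c$.

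If $Y\sim P_{\kappa\theta}$ is independent of $Z$, then $(Y+sZ)/\kappa\sim P_\theta$. Therefore
\[
 P_\theta(1-\phi)=P_{\kappa\theta}\Phi(u)=\int_\R P_{\kappa\theta}(u\ge z)\,\dd\Phi(z)
 >\int_{-\infty}^c\Phi(s(c-z)-v)\,\dd\Phi(z)=W(c,v).
\]
This proves \eqref{eq:alt}. Replacing $\phi$ by $1-\phi$ gives \eqref{eq:null}.
\end{proof}

For sampling problems, put $T_rg(\xi)=\mE g(\tilde\xi)$. Here $\tilde\xi$ independently keeps each coordinate of $\xi\in\calX^n$ with probability $r$, and otherwise replaces it by a fresh draw from $F_0$. Thus $P_FT_rg=P_{F^{(r)}}g$. Smoothing twice, with a logarithm in between, improves the tail under $P_0$ by a factor $\lambda\asymp\log(1/r)$ in the exponent. The optimal rate requires this gain.

\begin{proposition}[Resampling]\label{prop:resample}
Let $g:\calX^n\to(0,\infty)$ be measurable with $\log g$ bounded, and let $r\in(0,1]$. For every $F$,
\begin{equation}\label{eq:forward}
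 P_F\exp\{r^{-1}T_r\log g\}\le(P_{F^{(r)}}g)^{1/r}.
\end{equation}
If $\lambda>0$ satisfies $\lambda2^{\lambda+1}\le1/r$, and $q=\lambda/r$, then
\begin{equation}\label{eq:reverse}
 P_0\exp\{-q\,T_r\log T_{1/2}g\}\le\exp\{-qP_0\log g\}.
\end{equation}
\end{proposition}

Inequality \eqref{eq:forward} is a form of the generalized H\"older inequality of \citet{Finner}. Inequality \eqref{eq:reverse} is a variant of reverse hypercontractivity.

\begin{proof}
First let $n=1$. The $r$th power of the left side of \eqref{eq:forward} is
\[
 (Fg)^re^{(1-r)F_0\log g}\le(Fg)^r(F_0g)^{1-r}\le F^{(r)}g.
\]
For \eqref{eq:reverse}, we may assume $F_0g=1$ by homogeneity. Then $V=\log T_{1/2}g=\log\{(1+g)/2\}$ satisfies $V\ge-\log2$, $F_0e^V=1$ and $2V\ge\log g$. For $v\ge-\log2$,
\[
 e^{-\lambda v}-1+\lambda v\le q(e^v-1-v).
\]
Indeed, both sides vanish to first order at zero, and their second derivatives are ordered because $\lambda^22^{\lambda+1}\le q$. Using $\log t\le t-1$, we get
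\begin{align*}
 q^{-1}\log F_0e^{-qT_rV}
 &=-(1-r)F_0V+q^{-1}\log F_0e^{-\lambda V}\\
 &\le-F_0V+q^{-1}F_0(e^{-\lambda V}-1+\lambda V)\le-2F_0V\le-F_0\log g.
\end{align*}

For general $n$, consider the following order-preserving operators, each acting on coordinate $i$ only:
\[
 A_ig=(F_0g^{-q})^{-1/q},\quad B_ig=e^{T_r\log g},\quad C_ig=T_{1/2}g,\quad D_ig=(Fg^{1/r})^r.
\]
They are power means with exponents $-q$, $0$, $1$ and $1/r$. For $i\ne j$, H\"older's inequality gives $A_iB_j\ge B_jA_i$ and $D_iB_j\le B_jD_i$. Power means with exponent below one are concave, so $A_iC_j\ge C_jA_i$ and $B_iC_j\ge C_jB_i$. Let a prime denote the product over $i<n$. Then
\[
 D'D_nB'B_ng\le D'B'(D_nB_ng),\qquad
 A'A_nB'B_nC'C_ng\ge A'B'C'(A_nB_nC_ng).
\]
Apply the case $n=1$ inside the parentheses and the induction hypothesis outside. This gives \eqref{eq:forward} and \eqref{eq:reverse}.
\end{proof}

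\section{Gaussian sequence models}

\subsection{Notation}

All targets in this section lie in $(0,1/2)$. Write $x=z_\alpha$, $y=z_\beta$, $x'=z_{\alpha'}$ and $y'=z_{\beta'}$, and define
\[
 \Lambda(x,y;x',y')=\sup_{t\ge0}\frac{\sqrt{t^2+x'^2}+y'}{\sqrt{t^2+x^2}+y}.
\]
Up to a bounded additive error, $\sqrt{t^2+x^2}+y$ is the radius for detecting one nonzero mean among $e^{t^2/2}$ coordinates (Lemma~\ref{lem:sparse}). The value $t=0$ gives the textbook ratio $(x'+y')/(x+y)$, and $t\to\infty$ shows that $\Lambda\ge1$.

\subsection{Simple nulls}

Our first theorem says that, to first order, no alternative reacts to a change of targets more strongly than a one-sparse alternative of suitable dimension.

\begin{theorem}[Gaussian exchange rate for a simple null]\label{thm:simple}
\leavevmode
\begin{enumerate}
\item[(a)] If $\alpha'\le\alpha$, then
\[
 \EGs=\Lambda(x,y;x',y')=\max\Bigl\{1,\frac{x'+y'}{x+y}\Bigr\}.
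\]
\item[(b)] If $\alpha'>\alpha$ and $\beta+\beta'/2\le1/2$, then $\EGs\le\Lambda(x,z_{\beta+\beta'/2};x',y')$.
\item[(c)] There is a universal constant $C$ such that, for all targets in $(0,1/5]$,
\[
 \left|\frac{\EGs}{\Lambda(x,y;x',y')}-1\right|\le\frac{C}{x+y}.
\]
\end{enumerate}
\end{theorem}

The relative error in (c) is $O(J_{\alpha,\beta}^{-1/2})$, uniformly in the new targets. By (a), an increase in sample size computed from the textbook rule is sufficient for every alternative, provided that the level is not relaxed. When the level is relaxed to gain power, the rule can fail, and $\Lambda$ measures by how much. For a swap the bound takes a simple nonasymptotic form.

\begin{corollary}[Swapping the targets]\label{cor:swap}
If $\alpha\le\beta$ and $\alpha+\beta\le1/2$, then every Gaussian problem with a simple null satisfies
\[
 \rho_*(\alpha,\beta)\le\rho_*(\beta,\alpha)\le\sqrt2\,\rho_*(\alpha,\beta).
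\]
Neither constant can be improved uniformly in the targets.
\end{corollary}

Thus a swap at most doubles the sample complexity. The proofs combine Proposition~\ref{prop:gauss} with the convexity of minimax acceptance regions; see Appendix~\ref{app:gauss}.

\subsection{Composite nulls}

When the null is also arbitrary, the one-sparse class can be placed on either side. These two problems account for the whole exchange rate.

\begin{theorem}[Gaussian exchange rate for arbitrary hypotheses]\label{thm:comp}
Let all targets lie in $(0,1/5]$, and put
\[
 \Lambda^\vee(x,y;x',y')=\max\{\Lambda(x,y;x',y'),\Lambda(y,x;y',x')\}.
\]
Then $\EGc\le\Lambda^\vee(\sqrt2z_{\sqrt\alpha},\sqrt2z_{\sqrt\beta};x',y')$ and, for a universal constant $C$,
\[
 \left|\frac{\EGc}{\Lambda^\vee(x,y;x',y')}-1\right|\le\frac C{x+y}.
\]
\end{theorem}

The bounds $(t+x)/\sqrt2\le\sqrt{t^2+x^2}\le t+x$ give $\Lambda^\vee\le\sqrt2\max\{1,(x'+y')/(x+y)\}$. Also $(x+y)^2\asymp J_{\alpha,\beta}$. Hence, in every Gaussian problem, comparable values of $J_{\alpha,\beta}$ give comparable radii. The symmetry of the Gaussian rates in \citet{Kim} is therefore forced by the noise, whatever the hypotheses.

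\section{Independent observations}

In sampling models the two errors can have different prices even in order of magnitude. Write $a=\log(1/\alpha)$ and $b=\log(1/\beta)$, and define $a'$ and $b'$ in the same way.

\begin{theorem}[Exchange rates for sampling problems]\label{thm:sampling}
Let all targets lie in $(0,1/5]$. Let $K$ be the least $\kappa\ge1$ such that
\begin{equation}\label{eq:K}
 b'\le\kappa b\qquad\text{and}\qquad a'\le\kappa\{a+b\log(e\kappa)\},
\end{equation}
and let $K^\vee=\max\{1,a'/a,b'/b\}$. Then
\[
 \frac K{21}\le\ESs\le32K,\qquad \frac{K^\vee}{21}\le\ESc\le16K^\vee.
\]
\end{theorem}

The change from $(\alpha,\beta)$ to $(\beta,\beta)$ has $K=1$. So every sampling problem with a simple null satisfies
\[
 \rho_*(\alpha,\beta)\le\rho_*(\beta,\beta)\le32\,\rho_*(\alpha,\beta),\qquad\beta\le\alpha\le1/5.
\]
Any lower bound on the radius proved for a common error probability $\beta$ therefore holds, up to this constant, at level $1/5$. No bound on likelihood ratios is needed.

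In the other direction, the swap from $(\alpha,\beta)$ to $(\beta,\alpha)$ with $\alpha\le\beta$ has $K=a/b$, which is unbounded. This is the largest order of asymmetry that such a problem can have. It is attained by testing the frequency of a rare event; see Appendix~\ref{app:sampling}.

\section{Discussion}

The results describe how asymmetric a critical radius can be. In Gaussian noise the asymmetry is at most a constant, whose optimal value for a simple null is $\sqrt2$. For independent observations with a simple null, power can cost much more than level, but level never costs much more than power. With a composite null either error can be the expensive one.

Some questions remain. We have not found the exact Gaussian rate at fixed targets when the level is relaxed, and we do not know whether the correction $\beta'/2$ in Theorem~\ref{thm:simple}(b) can be removed. The constants in Theorem~\ref{thm:sampling} are not optimized. That theorem also compares radii at a fixed sample size, which in sampling models is different from comparing sample sizes at a fixed radius.

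\appendix

\section{Proofs for the Gaussian models}\label{app:gauss}

\subsection{Reduction to finite sets}

To bound an exchange rate by $\kappa\ge1$, it suffices to show the following: if $(\alpha,\beta)$ is attainable for two sets $\Theta_0,\Theta_1$, then $(\alpha',\beta')$ is attainable for $\kappa\Theta_0,\kappa\Theta_1$.

Every $P_\theta$ with $\theta\in\ell_2$ is dominated by $P_0$. Tests form a weak-$*$ compact subset of $L_\infty(P_0)$, and each error constraint is weak-$*$ closed. By the finite intersection property, we may assume that $\Theta_0$ and $\Theta_1$ are finite and nonempty. The projection of $Y$ on their span is sufficient, so we may also assume that they lie in $\R^d$. Since $\alpha+\beta<1$, the sets are disjoint, and a test attaining $(\alpha,\beta)$ is not almost everywhere constant.

Suppose now that $\Theta_0=\{0\}$. A prior $\pi$ on $\Theta_1$ has likelihood ratio
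\[
 L_\pi(w)=\sum_\theta\pi(\theta)\exp\{\langle\theta,w\rangle-\|\theta\|_2^2/2\}.
\]
This function is log-convex, real analytic and nonconstant, so each set $\{L_\pi=t\}$ is null. By the minimax theorem, at any level the minimax type II error is the maximum over $\pi$ of the optimal type II error against the mixture. Moreover, a minimax test is most powerful against a maximizing prior. By the Neyman--Pearson lemma it accepts on a set $\{L_\pi\le t\}$. Hence we may assume that the given test is $\phi=1-\mathbf 1_A$ with $A$ closed and convex.

\subsection{Auxiliary inequalities}

Ehrhard's inequality \citep{Ehrhard} states that, for convex sets $A_1,A_2$ of positive measure and $\lambda\in(0,1)$,
\[
 \Phi^{-1}\gamma(\lambda A_1+(1-\lambda)A_2)\ge\lambda\Phi^{-1}\gamma(A_1)+(1-\lambda)\Phi^{-1}\gamma(A_2).
\]
We use two standard consequences.
\begin{enumerate}
\item[(E1)] If $A$ is convex and $0<\gamma(A)<1$, then $\theta\mapsto\Phi^{-1}\gamma(A-\theta)$ is concave.
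\item[(E2)] If $V:\R^d\to\R$ is convex, then $V(Z)$ has the law of $h(Z_1)$ for a nondecreasing convex $h:\R\to\R$.
\end{enumerate}
For (E2), take $h(z)=\inf\{v:\gamma(V\le v)\ge\Phi(z)\}$ and apply the inequality to sublevel sets of $V$.

The next lemma amounts to (E2) followed by the one-dimensional case of the contraction theorem of \citet{Caffarelli}; see \citet{Chen} for a related convexity property of moment generating functions. We include a direct proof.

\begin{lemma}[Tightening the level]\label{lem:level}
Let $\Theta_0=\{0\}$, and let $\Theta_1\subset\R^d\setminus\{0\}$ be finite. If $(\bPhi(x),\bPhi(y))$ is attainable, then so is $(\bPhi(x+\delta),\bPhi(y-\delta))$ for every $\delta\ge0$.
\end{lemma}

\begin{proof}
Fix a prior $\pi$ and apply (E2) to $\log L_\pi$. The optimal type II error against the mixture at level $\bPhi(v)$ is
\[
 B(v)=\int_{-\infty}^ve^{h(z)}\Phi'(z)\,\dd z,\qquad B(\infty)=1.
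\]
Fix $v$, and let $m$ be a subgradient of $h$ at $v$. For some $p>0$ we then have $e^{h(z)}\Phi'(z)\ge p\Phi'(z-m)$ for all $z$, with equality at $z=v$. Integrating on each side of $v$ gives $B(v)\ge p\Phi(v-m)$ and $1-B(v)\ge p\bPhi(v-m)$. Thus $p\le1$, and $B(v)=p\Phi(v-m)+(1-p)w$ for some $w\in[0,1]$.

The function $I=\Phi'\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$, so $I(B(v))\ge p\Phi'(v-m)=B'(v)$. Therefore $(\Phi^{-1}\circ B)'\le1$. Since $B(x)\le\Phi(-y)$, we get $B(x+\delta)\le\Phi(\delta-y)$. This holds for every prior, and the minimax theorem completes the proof.
\end{proof}

\begin{lemma}[Consequences of the formula for $\Lambda$]\label{lem:Lambda}
Let $x,y,x',y'\ge0$ with $x+y>0$. Let $\kappa>\Lambda(x,y;x',y')$ and $s=\sqrt{\kappa^2-1}$. Then $x'+y'\le\kappa(x+y)$. If $\kappa x'\le x$, then also $y'\le\kappa y+s\sqrt{x^2-x'^2}$.
\end{lemma}

\begin{proof}
For every $t\ge0$ we have $y'\le\kappa y+\kappa\sqrt{t^2+x^2}-\sqrt{t^2+x'^2}$. The first claim is the case $t=0$. For the second, take $t^2=(x^2-\kappa^2x'^2)/s^2$. Then $t^2+x'^2=(x^2-x'^2)/s^2$ and $t^2+x^2=\kappa^2(x^2-x'^2)/s^2$.
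\end{proof}

The threshold $\sqrt{2\log d}$ for one-sparse detection is classical \citep{IS}. We need a version that is uniform in the targets.

\begin{lemma}[One-sparse detection]\label{lem:sparse}
Let $\Theta_0(\rho)=\{0\}$ and $\Theta_1(\rho)=\{\rho e_1,\dots,\rho e_d\}$. For $d\ge7$ and $\alpha,\beta\le1/5$,
\[
 z_{16\alpha/d}+z_{2\beta}\le\rho_*(\alpha,\beta)\le z_{\alpha/d}+z_\beta.
\]
Consequently $\rho_*(\alpha,\beta)=\sqrt{2\log d+z_\alpha^2}+z_\beta+O(1)$, with a universal implied constant.
\end{lemma}

\begin{proof}
For the upper bound, reject when $\max_jY_j>z_{\alpha/d}$.

For the lower bound, suppose that $(\alpha,\beta)$ is attainable at $\rho$. Let $\phi$ be the most powerful level-$\alpha$ test against the uniform mixture. It thresholds $\sum_je^{\rho Y_j}$, so it is symmetric and nondecreasing in each coordinate. By symmetry, $P_{\rho e_1}(1-\phi)\le\beta$.

Put $\tau=z_{16\alpha/d}$ and $N=\#\{j:Y_j>\tau\}$. Under the null, $\operatorname{Var}N\le\mE N=16\alpha$. By symmetry and the Cauchy--Schwarz inequality,
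\[
 \mE(\phi\mid Y_1>\tau)=\frac{\mE(\phi N)}{\mE N}
 \le\alpha+\frac{\sqrt{\alpha\operatorname{Var}N}}{\mE N}\le\alpha+\frac14\le\frac12.
\]
Monotonicity gives $\mE(1-\phi\mid Y_1=z)\ge1/2$ for all $z\le\tau$. This conditional expectation is the same under $P_{\rho e_1}$. Hence $\beta\ge\Phi(\tau-\rho)/2$, that is, $\rho\ge\tau+z_{2\beta}$. The last claim follows from the standard estimate
\begin{equation}\label{eq:quantile}
 z_p=\sqrt{2\log(1/p)}+O(1),\qquad0<p\le1/2,
\end{equation}
applied to both bounds.
\end{proof}

\subsection{Simple nulls}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
\textit{Upper bound in (a).}
Put $\kappa=\max\{1,(x'+y')/(x+y)\}$ and $U(\theta)=\Phi^{-1}\gamma(A-\theta)$. We have $U(0)\ge x$, and $U(\theta)\le-y$ on $\Theta_1$. By (E1),
\[
 U(\kappa\theta)\le\kappa U(\theta)-(\kappa-1)U(0)\le x-\kappa(x+y),\qquad\theta\in\Theta_1.
\]
So the errors $\bPhi(x)$ and $\bPhi(\kappa(x+y)-x)$ are attainable for $\kappa\Theta_1$. Lemma~\ref{lem:level} with $\delta=x'-x$ shows that $(\alpha',\beta')$ is attainable.

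Since $\sqrt{t^2+x'^2}-\sqrt{t^2+x^2}\le x'-x$, every ratio in the definition of $\Lambda$ is at most $\kappa$. The cases $t=0$ and $t\to\infty$ then give $\Lambda=\kappa$.

\medskip\noindent\textit{Lower bound in (a).}
The alternative $\{\theta e_1:\rho\le\theta\le M\}$ has $\rho_*(\alpha,\beta)=\min\{M,x+y\}$. Large $M$ gives the ratio $(x'+y')/(x+y)$, and small $M$ gives the ratio $1$.

\medskip\noindent\textit{Part (b).}
Put $\tilde y=z_{\beta+\beta'/2}$, fix $\kappa>\Lambda(x,\tilde y;x',y')$, and set
\[
 s=\sqrt{\kappa^2-1},\qquad x''=\min\{x',x/\kappa\},\qquad
 c=\sqrt{x^2-x''^2},\qquad y''=\kappa\tilde y+sc.
\]
We claim that $x''+y''\ge x'+y'$. If $x''=x'$, this is the second part of Lemma~\ref{lem:Lambda}. Otherwise $x''+y''=\kappa(x+\tilde y)$, and it is the first part. In particular $y''\ge y'$. By Lemma~\ref{lem:level}, it suffices to attain $(\bPhi(x''),\bPhi(y''))$ for $\kappa\Theta_1$. Let $u$ be as in Proposition~\ref{prop:gauss}, and reject when $u(Y)<c$.

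Consider the level first. The function $u(w)=\Phi^{-1}\gamma((\kappa A-w)/s)$ is concave by (E1). Apply (E2) to $-u$, and let $m\ge0$ be a subgradient of the resulting $h$ at $x''$. Then
\[
 \Phi(-x)\ge P_0\phi=\mE\Phi(h(Z_1))
 \ge\mE\Phi\bigl(h(x'')+m(Z_1-x'')\bigr)
 =\Phi\Bigl(\frac{h(x'')-mx''}{\sqrt{1+m^2}}\Bigr).
\]
The Cauchy--Schwarz inequality gives $c+mx''\le x\sqrt{1+m^2}$. Hence $h(x'')\le-c$, and
\[
 P_0(u<c)=\mP\{h(Z_1)>-c\}\le\bPhi(x'').
\]

For the type II error, the inequalities $Z_1>c$ and $sZ_1+Z_2\le sc-y''$ together imply $Z_2\le-y''$. Therefore
\[
 W(c,y'')\ge\bPhi(\tilde y)-\bPhi(c)\bPhi(y'')\ge\Bigl(\beta+\frac{\beta'}2\Bigr)-\frac{\beta'}2=\beta.
\]
By \eqref{eq:alt}, $P_{\kappa\theta}(u\ge c)\le\bPhi(y'')$ for every $\theta\in\Theta_1$. Letting $\kappa$ decrease to $\Lambda(x,\tilde y;x',y')$ proves (b).

\medskip\noindent\textit{Part (c).}
Write $R(t)=\sqrt{t^2+x^2}+y$ and $R'(t)=\sqrt{t^2+x'^2}+y'$, so that $\Lambda=\sup_tR'(t)/R(t)$.

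For the upper bound, part (a) covers $\alpha'\le\alpha$. If $\alpha'>\alpha$ and $\beta'\ge\beta$, then $\EGs\le1\le\Lambda$. In the remaining case, \eqref{eq:quantile} gives $\tilde y=y+O(1)$. Since $\tilde y\ge0$ and $x\ge z_{1/5}>0$, replacing $y$ by $\tilde y$ changes $1/R(t)$ by a factor $1+O(1/(x+y))$, uniformly in $t$. Now apply (b).

For the lower bound, given $t\ge0$ take $d=\lceil7e^{t^2/2}\rceil$, so that $\sqrt{2\log d}=t+O(1)$. Lemma~\ref{lem:sparse} gives, for a universal $C_1$,
\[
 \EGs\ge\sup_{t\ge0}\frac{R'(t)-C_1}{R(t)+C_1}.
\]
Let $\epsilon=C_1/(x+y)$. We may assume $\epsilon<1$. Since $R(t)\ge x+y$ and $\Lambda\ge1$, the supremum is at least $(\Lambda-\epsilon)/(1+\epsilon)\ge(1-2\epsilon)\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:swap}]
Assume $\alpha<\beta$, so that $x>y$. The left inequality is Theorem~\ref{thm:simple}(a), applied from $(\beta,\alpha)$ to $(\alpha,\beta)$. It is an equality for $\Theta_1(\rho)=\{\rho e_1\}$.

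For the right inequality, put $\omega=\sqrt2-1$ and $G(p)=\bPhi(\omega z_p)$. The derivative $G'(p)=\omega\exp\{(1-\omega^2)z_p^2/2\}$ decreases on $(0,1/2]$. Also $G(0)=0$, $G(1/2)=1/2$ and $G(1/4)>\bPhi(0.28)>3/8$. By concavity,
\[
 G(\beta)\ge\beta+\tfrac12\min\{\beta,\tfrac12-\beta\}\ge\beta+\alpha/2.
\]
Hence $\tilde y=z_{\beta+\alpha/2}\ge\omega y$. For $0\le y\le R$, convexity in $y$ gives $\sqrt{R^2+y^2}\le R+\omega y$. Therefore, for every $t$,
\[
 \sqrt{t^2+y^2}+x\le\sqrt2\sqrt{t^2+x^2+y^2}\le\sqrt2\bigl(\sqrt{t^2+x^2}+\tilde y\bigr).
\]
Thus $\Lambda(x,\tilde y;y,x)\le\sqrt2$, and Theorem~\ref{thm:simple}(b) applies.

For optimality, fix $\beta=1/5$ and let $\alpha\to0$. The choice $t=x$ gives $\Lambda(x,y;y,x)\ge2x/(\sqrt2x+y)\to\sqrt2$. Now use Theorem~\ref{thm:simple}(c).
\end{proof}

\subsection{Composite nulls}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\textit{Upper bound.}
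Put $\hat x=\sqrt2z_{\sqrt\alpha}$ and $\hat y=\sqrt2z_{\sqrt\beta}$. Craig's polar formula
\[
 \bPhi(\sqrt v)=\frac1\pi\int_0^{\pi/2}\exp\Bigl(-\frac v{2\sin^2\omega}\Bigr)\dd\omega
\]
shows that $v\mapsto\bPhi(\sqrt v)$ is log-convex. Consequently,
\begin{equation}\label{eq:quadrant}
 \bPhi(v_1)\bPhi(v_2)\ge\bPhi(\hat x/\sqrt2)^2=\alpha
 \qquad\text{if }v_1,v_2\ge0\text{ and }v_1^2+v_2^2=\hat x^2.
\end{equation}
In particular $\bPhi(\hat x)/2\ge\alpha$, and likewise $\bPhi(\hat y)/2\ge\beta$.

Fix $\kappa>\Lambda^\vee(\hat x,\hat y;x',y')$, and let $s=\sqrt{\kappa^2-1}$. By Lemma~\ref{lem:Lambda}, $x'+y'\le\kappa(\hat x+\hat y)$. After exchanging the two hypotheses if necessary, we may therefore assume $x'\le\kappa\hat x$. Set
\[
 c=\begin{cases}\sqrt{\hat x^2-x'^2},&\kappa x'\le\hat x,\\
 (\kappa\hat x-x')/s,&\kappa x'>\hat x.\end{cases}
\]
Then $c\ge0$, and Lemma~\ref{lem:Lambda} gives $y'\le\kappa\hat y+sc$ in both cases. Form $u$ from a test attaining $(\alpha,\beta)$, and reject when $u(Y)<c$.

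The variable $H=(sZ_1+Z_2)/\kappa$ is standard normal, and the conditional median of $Z_1$ given $H$ is $sH/\kappa$. Hence
\[
 W(c,\kappa\hat y+sc)=\mP(Z_1\le c,\ H\le-\hat y)\ge\bPhi(\hat y)/2\ge\beta.
\]
By \eqref{eq:alt}, the type II error on $\kappa\Theta_1$ is at most $\bPhi(\kappa\hat y+sc)\le\beta'$.

For the level, first let $\kappa x'\le\hat x$. Then \eqref{eq:quadrant} gives
\[
 W(-c,x')\ge\mP(Z_1\le-c,\ Z_2\le-x')\ge\alpha.
\]
If instead $\kappa x'>\hat x$, then $c\le s\hat x/\kappa$, and so
\[
 W(-c,x')=\mP(Z_1\le-c,\ H\le-\hat x)\ge\bPhi(\hat x)/2\ge\alpha.
\]
By \eqref{eq:null}, the level on $\kappa\Theta_0$ is at most $\alpha'$. This proves the first claim.

By \eqref{eq:quantile}, $\hat x=x+O(1)$ and $\hat y=y+O(1)$, and both are bounded away from zero. Thus $\EGc\le\{1+C/(x+y)\}\Lambda^\vee(x,y;x',y')$.

\medskip\noindent\textit{Lower bound.}
Apply the lower bound of Theorem~\ref{thm:simple}(c) twice, the second time with the null and the alternative exchanged.
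\end{proof}

\section{Proofs for independent observations}\label{app:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Each of $a,b,a',b'$ is at least $\log5$, and we repeatedly use $\log2\le\frac7{16}\log5$.

\medskip\noindent\textit{Upper bound.}
Let $\phi$ attain $(\alpha,\beta)$ at $\rho$, and let $\kappa\ge1$. We construct two tests at separation $16\kappa\rho$.

For the first, take $r=1/(16\kappa)$ and reject when $T_r\phi\ge1/2$. If $F\in\calF_0(16\kappa\rho)$, then $F^{(r)}\in\calF_0(\rho)$. The function $g=e^{a\phi}\le1+e^a\phi$ therefore has $P_{F^{(r)}}g\le2$. By \eqref{eq:forward} and Markov's inequality,
\[
 P_F(T_r\phi\ge1/2)\le\exp\{(\log2-a/2)/r\}\le e^{-\kappa a}.
\]
The same argument for $1-\phi$ bounds the type II error by $e^{-\kappa b}$. Taking $\kappa=K^\vee$ proves $\ESc\le16K^\vee$.

For the second test, assume that the null is simple. Take $r=1/(8\kappa)$, $\lambda=\log(e\kappa)$ and $q=\lambda/r$. The condition of Proposition~\ref{prop:resample} holds, because
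\[
 \lambda2^{\lambda+1}=2e\kappa\,\lambda(2/e)^\lambda\le\frac{2\kappa}{1-\log2}\le8\kappa.
\]
Put $g=e^{-b\phi}$ and $S=T_r\log T_{1/2}g$, and reject when $S\le-b/3$. Since $-P_0\log g\le\alpha b\le b/5$, inequality \eqref{eq:reverse} gives
\[
 P_0(S\le-b/3)\le\exp\{-q(b/3-b/5)\}\le e^{-\kappa b\log(e\kappa)}.
\]
If $F\in\calF_1(16\kappa\rho)$, then $F^{(r/2)}\in\calF_1(\rho)$. Since $g\le1-\phi+\beta$,
\[
 P_{F^{(r)}}T_{1/2}g=P_{F^{(r/2)}}g\le2\beta\le e^{-b/2}.
\]
Applying \eqref{eq:forward} to $T_{1/2}g$ gives
\[
 P_F(S>-b/3)\le\exp\{(b/3-b/2)/r\}\le e^{-\kappa b}.
\]

Now take $\kappa=2K$. Both tests have type II error at most $\beta'$. By \eqref{eq:K}, $a'\le\max\{\kappa a,\kappa b\log(e\kappa)\}$, so one of them has level at most $\alpha'$. Hence $\ESs\le32K$.

\medskip\noindent\textit{Lower bound.}
Put $\mu=be^{-a/b}$. For large $n$, consider the simple null $F_0=\Bern(\mu/n)$ and the alternatives
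\[
 \calF_1(\rho)=\{\Bern((\mu+\theta)/n):\rho\le\theta\le n-\mu\}.
\]
Let $N$ be the number of ones, and reject when $N\ge3b$. The Chernoff bound gives
\[
 P_0(N\ge3b)\le\Bigl(\frac{e\mu}{3b}\Bigr)^{3b}\le e^{-3a}\le\alpha.
\]
For $\theta\ge7b$, the type II error is at most $e^{3b}\mE e^{-N}\le\exp\{3b-7b(1-e^{-1})\}\le\beta$. Thus $\rho_*(\alpha,\beta)\le7b$.

Suppose that $K>1$. Let $Q_0$ and $Q_1$ be the laws of the sample under the null and at $\theta=Kb/3$. As $n\to\infty$,
\begin{align*}
 \KL(Q_0\|Q_1)&\to\theta-\mu\log(1+\theta/\mu)\le\frac{Kb}3,\\
 \KL(Q_1\|Q_0)&\to(\mu+\theta)\log(1+\theta/\mu)-\theta
 \le\theta\log(1+\theta/\mu)\le\frac K3\{a+b\log(eK)\}.
\end{align*}
Write $\bkl$ for the binary Kullback--Leibler divergence. By data processing \citep[Theorem~2.1]{Kim}, a test between $Q_0$ and $Q_1$ with errors $(\alpha',\beta')$ requires both
\begin{align*}
 \KL(Q_0\|Q_1)&\ge\bkl(1-\alpha'\|\beta')\ge\tfrac45b'-\log2\ge0.36\,b',\\
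 \KL(Q_1\|Q_0)&\ge\bkl(1-\beta'\|\alpha')\ge\tfrac45a'-\log2\ge0.36\,a'.
\end{align*}
Since $K>1$, one of the inequalities in \eqref{eq:K} is an equality at $\kappa=K$. The corresponding requirement fails for large $n$. The alternatives are nested, so $\rho_*(\alpha',\beta')\ge Kb/3$, and hence $\ESs\ge K/21$.

If $K=1$, restrict the same family to $\theta\le1/2$. Each alternative sample law is then within total variation $1/2$ of the null law. Both radii equal $1/2$, so $\ESs\ge1$.

Finally, $\ESc\ge\ESs\ge\max\{1,b'/b\}/21$. Exchanging the null and the alternative in these examples gives $\ESc\ge a'/(21a)$. Together these bounds give $\ESc\ge K^\vee/21$.
\end{proof}

\end{document}
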